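# Online-to-Batch Conversion without the Iterates: Policy Learning from the Log of a Bandit Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that personalize decisions with a bandit algorithm often keep a log of contexts, actions and outcomes, and discard the policies they deployed. Existing guarantees for learning from such a log depend on how much the system explored. We ask whether it is enough that the system performed well. Had its policies been saved, picking one at random would turn low cumulative regret into a good policy. We determine the cost of not having saved them.

Suppose the logger moves adaptively among the policies of a $K$-action class of Natarajan dimension at most $d$, where $d\ge4$, and has average regret at most $\rho$ over $T$ rounds. The minimax regret of a policy learned from the log is then of exact order

$$\min\Big\{1,\ \rho+\sqrt{Kd\log(2+KT/d)/T}\Big\}.$$

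The upper bound is attained by electing a committee of policies through proportional approval voting, with the logged rounds as voters. It needs no propensities, no overlap and no outcome model. The lower bound holds even when every deployed policy is optimal. Since the logarithm is necessary, the log of a zero-regret system can be less useful than a uniformly randomized experiment of the same length.

## 1 Introduction

Recommendation engines, advertising platforms and mobile health programs revise their decision rules as outcomes arrive. An analyst who comes later typically inherits a table with one row per user, containing a context $X_t$, an action $W_t$ and an outcome $Y_t$. Her task is to choose a good policy from a class $\Pi$.

Zhan, Ren, Athey and Zhou (2021) study this task when the assignment rules $e_t(\cdot\,;\cdot)$ are too cumbersome to store, so that only the number $e_t(X_t;W_t)$ survives. They assume that every action has probability at least $g_t$ in round $t$, and they show that the worst-case regret is governed by $(\sum_t g_t)^{-1/2}$. When $\sum_t g_t$ stays bounded, no method is uniformly consistent.

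The logger in their lower bound is a poor one, since it keeps withholding good actions. A system that has stopped exploring may instead have stopped because it learned what to do. In that case the usual online-to-batch conversion, which returns one of $e_1,\dots,e_T$ at random, would give a good policy with no exploration at all. But these functions are exactly what has been thrown away. This suggests a question.

> *From the log alone, can one recover a policy as good as the logger was on average, and how much must be lost?*

There are three obstacles. First, propensities may be useless. A logger can deploy a different deterministic policy in every round, so that every logged propensity equals one and each policy is seen at a single context. Second, imitating the logged actions is too slow: we show that it can be held to the rate $T^{-1/4}$. Third, the average rule $\bar e=T^{-1}\sum_t e_t$ is itself a function of the data, so the log is not an independent sample from it.

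### 1.1 Our Contributions and Related Work

Throughout, let

$$\ell=\log\Big(2+\frac{KT}{d}\Big),\qquad \psi=\min\Big\{1,\sqrt{\frac{Kd\,\ell}{T}}\Big\}. \tag{1}$$

Our first contribution is a lower bound of order $\psi$ (Theorem 1). It holds when the logger deploys only optimal policies, for learners that see all $K$ propensities at each logged context and may return any policy. It also tolerates a small exploration floor. For fixed $K$ and $d$, it gives a single class with regret of order $\sqrt{\log T/T}$, whereas a uniformly randomized experiment on that class gives $T^{-1/2}$.

Our second contribution is an algorithm whose output $\hat\pi\in\Pi$ satisfies

$$\mathbb E\,Q(\hat\pi)\ \ge\ \mathbb E\,Q(\bar e)-23\,\psi$$

for every adaptive logger that mixes policies from $\Pi$, where $Q$ denotes policy value (Theorem 2 and Corollary 2.1). It accesses $\Pi$ only through the optimization routine used by Zhan et al. The loss $\psi$ matches, up to the logarithm, the worst-case average regret of optimal contextual bandit algorithms. When a floor is also available, the two approaches can be combined without knowing whether the logger was good (Proposition 2).

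The closest earlier work is Strehl, Langford, Li and Kakade (2010). They treat a sequence of unknown, possibly deterministic logging policies as one randomized policy, estimate it, and apply clipped inverse propensity weighting. Their sequence must be fixed in advance, and they pose the adaptive case as an open problem. Their comparator must have average propensity above a threshold everywhere, and their bound is the root mean squared error of the propensity estimate divided by that threshold. We allow adaptivity, need no threshold, and compete with the logger itself. To our knowledge, neither of our two bounds was known.

### 1.2 Other Related Work

Bibaut et al. (2021) obtain rates under a known exploration floor. Jin, Ren, Yang and Wang (2022) need overlap only for the optimal policy, with known propensities. Low regret implies neither condition. Behavior cloning (Foster, Block and Misra, 2024) competes with a demonstrator without seeing outcomes. Joshi et al. (2025) do so for adaptive demonstrations when the reward function lies in a small known class. Our outcome function is unrestricted. For online-to-batch conversion with stored iterates, see Cesa-Bianchi, Conconi and Gentile (2004).

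Our upper bound combines several existing ideas.

- Outcome-weighted log-likelihood is a lower bound on policy improvement at the population level (Dayan and Hinton, 1997; Ma, Wang and Narayanaswamy, 2019; Liang and Vlassis, 2022). Our objective replaces the logarithm by harmonic numbers.
- The resulting objective is Thiele's proportional approval voting. The local search and its averaging argument follow Aziz et al. (2018). The stopping condition resembles the variance constraint of Agarwal et al. (2014).
- Approximating a mixture by sampling is Maurey's method, familiar from convex aggregation (Tsybakov, 2003).
- Our concentration lemma uses tangent sequences (Rakhlin, Sridharan and Tewari, 2015) with a quadratic offset (Liang, Rakhlin and Sridharan, 2015).

## 2 Offline Policy Learning from a Log

There are $K\ge2$ actions. Before round $t$, the logger chooses assignment probabilities $e_t(x;w)$ as a function of the earlier rounds and of a private random seed. A context $X_t\sim P_X$ is drawn independently of the past, and then $W_t\sim e_t(X_t;\cdot)$. The outcome $Y_t\in[0,1]$ is drawn from a law that depends only on $(X_t,W_t)$ and has mean $\mu(X_t;W_t)$. Both $P_X$ and $\mu$ are unknown and arbitrary. The *log* is $\{(X_t,W_t,Y_t)\}_{t=1}^T$.

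### 2.1 Policies and Metrics

A randomized policy $q$ has value and regret

$$Q(q)=\mathbb E_X\sum_w q(X;w)\,\mu(X;w),\qquad R(q)=\sup_{\pi\in\Pi}Q(\pi)-Q(q).$$

The members of $\Pi$ are deterministic, and we identify $\pi$ with $\mathbf 1\{\pi(x)=w\}$. We write $\mathrm{conv}(\Pi)$ for the set of their mixtures. We assume the usual measurability of suprema; countability of $\Pi$ suffices.

Let $\bar e=T^{-1}\sum_t e_t$. Then $\mathbb E R(\bar e)$ is the logger's expected cumulative regret divided by $T$.

**Assumption 1.** For every $t$, $e_t\in\mathrm{conv}(\Pi)$.

The assumption places no limit on how the logger switches between policies. It covers exponential weights over $\Pi$, greedy refitting within $\Pi$, and Thompson sampling when $\Pi$ contains the greedy rules of the sampled models, whether or not those models are correct. Our upper bound also holds without the assumption, with an extra term proportional to the total variation distance

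$$\Delta=\inf_{p\in\mathrm{conv}(\Pi)}\mathbb E_X\sum_w\big(\bar e(X;w)-p(X;w)\big)_+ .$$

**Remark 1.** Some link between the logger and $\Pi$ is needed. Take two equally likely contexts, two actions, and the two constant policies. Let the logger play $W_t=X_t$ and always earn 1. Suppose one of the two unplayed context–action pairs pays 1 and the other pays 0. The logger is optimal, yet the log does not reveal which constant policy is. Any learner with output in $\mathrm{conv}(\Pi)$ has expected regret at least $1/4$ in one of the two cases.

### 2.2 Policy Class Complexity

A finite set $A$ of contexts is *shattered* if one can name two distinct actions at each $x\in A$ so that all $2^{|A|}$ ways of choosing between them are realized in $\Pi$. The Natarajan dimension $\mathrm{Ndim}(\Pi)$ is the largest size of a shattered set.

Let $N$ be the largest number of distinct restrictions of $\Pi$ to $2T$ contexts. Haussler and Long (1995) show that if $\mathrm{Ndim}(\Pi)\le d\le s$, the number of restrictions to $s$ contexts is at most

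$$\sum_{i=0}^d\binom si\binom{K+1}{2}^i\le(3K^2s/d)^d .$$

If $T\ge Kd$, then $x=KT/d\ge K^2\ge4$, so $N\le(6Kx)^d\le x^{3d}$. Thus

$$\log N\le 3d\,\ell\qquad\text{whenever } \mathrm{Ndim}(\Pi)\le d \text{ and } T\ge Kd. \tag{2}$$

## 3 Regret Lower Bound

**Theorem 1.** *There is a universal constant $c>0$ with the following property. For every $K\ge2$ and $d\ge4$, there is a class $\Pi$ with $\mathrm{Ndim}(\Pi)\le d$ such that the following holds for all $T\ge1$.*

*Fix any $g_1,\dots,g_T\in[0,1/K]$ with $K\sum_t g_t\le T\psi$. Fix any learner that maps the log and the vectors $e_t(X_t;\cdot)$ to a possibly randomized policy $\hat\pi$, not necessarily in $\Pi$. Then there are an environment and a fixed sequence $\pi_1,\dots,\pi_T\in\Pi$, with $R(\pi_t)=0$ for all $t$, such that under the logger*

$$e_t(x;w)=(1-Kg_t)\mathbf 1\{\pi_t(x)=w\}+g_t$$

*we have $\mathbb E R(\hat\pi)\ge c\,\psi$.*

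With $g_t=0$, this logger satisfies Assumption 1 and has zero regret.

**Remark 2.** The class does not depend on $T$. Its Natarajan dimension is finite, so inverse propensity weighting on a uniformly randomized experiment has regret $O(T^{-1/2})$ for fixed $K,d$ (see Zhou, Athey and Wager, 2023). The log of an optimal logger can therefore be worse than such an experiment by a factor of order $\sqrt{\log T}$.

### 3.1 Proof of Theorem 1

We hide about $n$ planes in a three-dimensional space over a field with $n$ elements, and reward the points they cover. The logger shows about $\log n$ points of each plane, too few to distinguish it from the roughly $n^3$ alternatives. Each deployed policy also follows a decoy plane. The decoys mask the hidden planes, and the outcomes are centered so that all decoys have exactly the same value.

**Step 1: The policy class.** Let $b$ be the largest power of two with $b\le K-1$, so that $b\ge K/2$. Let $n\ge8K$ be a power of two, and let $\mathbb F$ be the field with $n$ elements. Split $\mathbb F$ into blocks of size $b$, and number the elements of each block $1,\dots,b$. Put $J=\lfloor d/4\rfloor\ge d/8$.

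A context consists of a *copy* in $\{1,\dots,J\}$, a *side* in $\{1,2\}$, a pair $(z_1,z_2)\in\mathbb F^2$, and a block $B$. An action $w\le b$ *selects* the point $(z_1,z_2,z_3)\in\mathbb F^3$, where $z_3$ is the $w$-th element of $B$. The remaining actions, which include $K$, select nothing.

A *plane* is the graph of an affine function $f:\mathbb F^2\to\mathbb F$, and we use $f$ for both. It is *flat* if $f$ is constant and *tilted* otherwise. There are $n^3-n$ tilted planes, and each has exactly $n$ points at every height $z_3$. To *follow* $f$ at a context means to select $(z_1,z_2,f(z_1,z_2))$ if $f(z_1,z_2)\in B$, and to play $K$ otherwise.

A policy in $\Pi_n$ chooses, separately in each copy, a side, a tilted plane to follow on that side, and a flat plane to follow on the other. Give different values of $n$ disjoint sets of contexts, let members of $\Pi_n$ play $K$ outside their own set, and put $\Pi=\bigcup_n\Pi_n$.

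**Lemma 1.** $\mathrm{Ndim}(\Pi)\le4J\le d$.

The lemmas of this section are proved in Appendix A.

**Step 2: The environment.** Let $C_0=16000$, and fix the power of two $n$ with

$$C_0K/\psi\le n<2C_0K/\psi .$$

Let $P_X$ be uniform on the contexts of $\Pi_n$. Each copy contains $2n^3/b$ contexts.

Independently in each copy, draw $k=n/8$ independent uniform tilted planes $f_1,\dots,f_k$. Let $M(z)=\#\{j:z\in f_j\}$ and $U=\bigcup_jf_j$. Define

$$\alpha(s)=\frac{|U\cap\{z_3=s\}|}{n^2}\le\frac18,\qquad \tau(z)=\mathbf 1\{z\in U\}-\alpha(z_3)-\frac14 .$$

Selecting $z$ yields a Bernoulli outcome with mean $\frac12+\frac13\tau(z)\in[\frac38,\frac34]$. Selecting nothing yields a Bernoulli outcome with mean $\frac12$.

Write $\tau(A)=\sum_{z\in A}\tau(z)$. A policy that selects the sets $A_1,A_2$ on the two sides of a copy has, conditionally on that copy, the value

$$\frac12+\frac{b}{6n^3}\big(\tau(A_1)+\tau(A_2)\big). \tag{3}$$

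Every flat plane has $\tau$-sum $-n^2/4$. A tilted plane has

$$\tau(f)=|f\cap U|-|U|/n-n^2/4,$$

which is largest when $f\subseteq U$. Since $|U|/n\le n^2/8$, pairing any $f_j$ with any flat plane gives

$$\tau(A_1)+\tau(A_2)\ge 3n^2/8. \tag{4}$$

Policies in $\Pi\setminus\Pi_n$ have value $\frac12$. So every policy in $\Pi_n$ that uses one of the hidden planes $f_j$ in each copy is optimal in $\Pi$.

**Step 3: The logger.** Independently for each round and each copy, let $\pi_t$ use a uniform side, a uniform member of the list $f_1,\dots,f_k$, and a uniform flat plane. Then $R(\pi_t)=0$. It suffices to bound the learner's regret on average over the hidden planes and $\pi_1,\dots,\pi_T$, because some fixed choice of them does at least as badly.

We give the learner the records $(X_t,V_t,W_t,Y_t)$, where $V_t=\pi_t(X_t)$. These determine $e_t(X_t;\cdot)$. Given the hidden planes, the records are independent.

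**Lemma 2.** *Let $P_t,P_t'$ be the laws of the $t$-th record under two configurations that differ in one hidden plane of one copy. Then*

$$\chi^2(P_t\,\|\,P_t')\le\frac{250\,b}{J}\Big(\frac1{n^2}+\frac{g_t}{n}\Big).$$

We have $T\psi^2\le Kd\ell$ and $K\sum_tg_t\le T\psi$. Hence

$$\sum_t\chi^2(P_t\|P_t')\le2000\Big(\frac{KT}{dn^2}+\frac{K\sum_tg_t}{dn}\Big)\le2000\Big(\frac{\ell}{C_0^2}+\frac{\ell}{C_0}\Big)\le\frac\ell4 .$$

With $x=KT/d$, we also have

$$n\ge K/\psi\ge\max\{2,\sqrt{x/\ell}\}\ge(2+x)^{1/4}=\exp(\ell/4).$$

The last inequality is immediate for $x\le14$. For $x>14$ it follows from $x\ge\frac78(2+x)$ and $\log y\le\frac34\sqrt y$. The laws $P,P'$ of all $T$ records therefore satisfy

$$1+\chi^2(P\|P')\le\exp(\ell/4)\le n. \tag{5}$$

**Step 4: No selection is good.** We use the following bound on posterior concentration.

**Lemma 3.** *Let $\theta$ be uniform on a finite set $\Theta$ and independent of a nuisance variable $\eta$. Suppose the data have a discrete law $P_{\theta,\eta}$, and $1+\chi^2(P_{\theta,\eta}\|P_{\theta',\eta})\le\Lambda$ for all $\theta,\theta',\eta$. Then the posterior $\nu$ of $\theta$ given the data satisfies $\mathbb E\|\nu\|_2^2\le\Lambda/|\Theta|$.*

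Fix a copy. By symmetry, $f_1,\dots,f_k$ have the same marginal posterior $\nu$. Lemma 3 and (5) give

$$\mathbb E\|\nu\|_2^2\le\frac{n}{n^3-n}\le\frac2{n^2}.$$

A plane drawn uniformly from all $n^3$ planes contains a given point with probability $1/n$, and two given points with probability at most $1/n^2$. So for every $A\subseteq\mathbb F^3$,

$$\sum_f\big(|A\cap f|-|A|/n\big)^2\le n^2|A| .$$

Now let $A$ be chosen from the data. Using $\tau\le M-\frac14$, the Cauchy–Schwarz inequality and $k=n/8$,

$$\mathbb E[\tau(A)\mid\text{data}]\le k\sum_f\nu(f)|A\cap f|-\frac{|A|}4\le\frac{n^2\|\nu\|_2\sqrt{|A|}-|A|}{8}\le\frac{n^4\|\nu\|_2^2}{32}.$$

Thus $\mathbb E\,\tau(A)\le n^2/16$. Apply this to the two sets that $\hat\pi$ selects in each copy. A randomized policy is a mixture of deterministic ones, so it obeys the same bound. By (3) and (4),

$$\mathbb E R(\hat\pi)\ge\frac b{6n^3}\Big(\frac{3n^2}8-\frac{n^2}8\Big)=\frac b{24n}\ge\frac{\psi}{96\,C_0}. \qquad\blacksquare$$

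### 3.2 Learners That Ignore the Outcomes

If the logger is known to be optimal, it is tempting to copy its actions. This changes the exponent.

**Proposition 1.** *For $K=2$ and every $T$, there is a class with $|\Pi|=O(T^{3/2})$ such that the following holds. For every learner that uses only $\{(X_t,W_t)\}_{t=1}^T$, there are an environment and a logger deploying only optimal members of $\Pi$ under which $\mathbb E R(\hat\pi)\ge T^{-1/4}/20$.*

The proof is in Appendix B. On the same instances, the algorithm of the next section has regret $O(\sqrt{\log T/T})$.

## 4 Regret Upper Bound

### 4.1 The Policy Learning Algorithm

A *committee* $C$ is a list of members of $\Pi$, with repetitions allowed. Let $n_C(x,w)$ be the number of its members that play $w$ at $x$. We regard round $t$ as a voter of weight $Y_t$ who approves the policies that reproduce its action. The proportional approval score is

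$$F(C)=\sum_{t=1}^TY_t\sum_{i=1}^{n_C(X_t,W_t)}\frac1i .$$

Fix an integer $m\ge2$ and let $\bar Y=T^{-1}\sum_tY_t$. For a committee with $m-1$ members, define

$$\widehat Q_C(\pi)=\frac1T\sum_{t=1}^T\frac{Y_t\,\mathbf 1\{\pi(X_t)=W_t\}}{(n_C(X_t,W_t)+1)/m}.$$

This is an inverse propensity estimate in which the committee's smoothed vote share stands in for the propensity.

**Algorithm 1.** Start with any committee $C$ of $m-1$ members.

1. Compute $\pi^+\in\arg\max_{\pi\in\Pi}\widehat Q_C(\pi)$.
2. If $\widehat Q_C(\pi^+)>\bar Y+K/m$, add $\pi^+$ to $C$, delete the member whose deletion lowers $F$ least, and return to step 1.
3. Otherwise stop. Let $\hat q=n_C/(m-1)$, and output a uniformly random member $\hat\pi$ of $C$.

Step 1 is an ordinary weighted policy optimization, which we call an oracle call. Given the committee, the expected value of $\hat\pi$ is $Q(\hat q)$.

### 4.2 Regret Analysis

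**Theorem 2.** *Algorithm 1 makes at most $1+m^2(1+\log m)/K$ oracle calls. For every adaptive logger and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$Q(\bar e)-Q(\hat q)\le\frac{3K}m+\frac{12m\log N+6\log(1/\delta)}T+3\Delta .$$

*Moreover,*

$$\mathbb E R(\hat\pi)\le\mathbb E R(\bar e)+\frac{3K}m+\frac{12m\log N}T+3\,\mathbb E\Delta .$$

The proof is in Section 5. To see the idea, ignore sampling error and smoothing. The stopping rule then says that

$$\mathbb E_X\sum_w\mu\,\bar e\,\pi/\hat q\le Q(\bar e)\qquad\text{for all }\pi\in\Pi .$$

This is linear in $\pi$, so it also holds for the unknown mixture $\pi=\bar e$. Since $\bar e^2/\hat q\ge2\bar e-\hat q$, it follows that $Q(\hat q)\ge Q(\bar e)$. The distance between $\hat q$ and $\bar e$ is never charged as an error.

### 4.3 Choice of $m$

For a finite class, $N\le|\Pi|$, and balancing the two terms in $m$ gives a loss of $O(\sqrt{K\log|\Pi|/T})$. For general classes we have the following.

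**Corollary 2.1.** *Suppose $\mathrm{Ndim}(\Pi)\le d$, where $d\ge1$, and take $m=\lceil K/(3\psi)\rceil+1$. Then*

$$\mathbb E R(\hat\pi)\le\mathbb E R(\bar e)+23\,\psi+3\,\mathbb E\Delta .$$

*In the nontrivial case $\psi\le1/23$, the algorithm makes at most $1+2T/d$ oracle calls.*

*Proof.* We may assume $\psi\le1/23$. Then $T=Kd\ell/\psi^2\ge Kd$, so (2) gives $(\log N)/T\le3\psi^2/K$. Therefore

$$\frac{3K}m+\frac{12m\log N}T\le9\psi+\frac{36\psi^2}K\Big(\frac K{3\psi}+2\Big)\le21\psi+36\psi^2\le23\psi .$$

Also $\ell\ge1$ and $m\le K/\psi=\sqrt{KT/(d\ell)}$. Hence $m^2/K\le T/(d\ell)$ and $1+\log m\le2\ell$. $\blacksquare$

We can now answer the question of the introduction. Define

$$\mathfrak R(K,d,T,\rho)=\sup_{\Pi:\ \mathrm{Ndim}(\Pi)\le d}\ \inf_{\hat\pi}\ \sup\ \mathbb E R(\hat\pi),$$

where the inner supremum is over environments and loggers that satisfy Assumption 1 and $\mathbb E R(\bar e)\le\rho$.

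**Corollary 2.2.** *There is a universal $c'>0$ such that for all $K\ge2$, $d\ge4$, $T\ge1$ and $\rho\in[0,1]$,*

$$c'(\rho+\psi)\le\mathfrak R(K,d,T,\rho)\le\rho+23\,\psi .$$

*The upper bound is attained without knowledge of $\rho$.*

*Proof.* The upper bound is Corollary 2.1. Theorem 1 with $g_t=0$ gives $\mathfrak R\ge c\psi$.

Next, let $\Pi$ consist of the constant policies 1 and 2, and let the logger always play action 1, with mean $\frac12$. Action 2 has mean $(1\pm\rho)/2$, and all other actions have mean 0. The log carries no information about the sign, so $\mathfrak R\ge\rho/4$. $\blacksquare$

### 4.4 When an Exploration Floor Is Available

Suppose now that $e_t\ge g_t$ for a known deterministic sequence with $G=\sum_tg_t>0$, and that $e_t(X_t;W_t)$ is recorded. The weighted estimator of Zhan et al., without its regression term, is

$$\widetilde Q(q)=\frac1G\sum_t\frac{g_t\,Y_t\,q(X_t;W_t)}{e_t(X_t;W_t)} .$$

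Let $\tilde\pi$ maximize it over $\Pi$, and set $\lambda=\sqrt{\log(2N/\delta)/G}$. Define $q^\dagger=\tilde\pi$ if $\lambda\le\frac12$ and $\widetilde Q(\tilde\pi)>\widetilde Q(\hat q)+12\lambda$. Otherwise define $q^\dagger=\hat q$.

**Proposition 2.** *With probability at least $1-\delta$, $R(q^\dagger)\le\min\{R(\hat q),\,24\lambda\}$.*

The proof is in Appendix B. Thus $q^\dagger$ retains the rate $G^{-1/2}$, up to a logarithm, when the logger is poor.

As an example, take the floor $g_t=t^{-1/2}/K$ used in the experiments of Zhan et al., with $K$ and $d$ fixed. The floor alone guarantees a rate of $T^{-1/4}$. If it is imposed on an agent that mixes policies from $\Pi$, then $\Delta\le KG/T\le2/\sqrt T$. Whenever this logger has expected cumulative regret $\tilde O(\sqrt T)$, the rule $q^\dagger$ with $\delta=1/T$ has expected regret $\tilde O(T^{-1/2})$.

## 5 Proof of the Upper Bound

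### 5.1 The Stopping Condition

Adding $\pi^+$ to $C$ raises $F$ by exactly $(T/m)\widehat Q_C(\pi^+)$. In the enlarged committee $C^+$, deleting a member $\pi$ lowers $F$ by

$$\sum_{t:\ \pi(X_t)=W_t}\frac{Y_t}{n_{C^+}(X_t,W_t)} .$$

These $m$ losses sum to at most $T\bar Y$, so the smallest is at most $T\bar Y/m$. Each swap therefore raises $F$ by more than $KT/m^2$. Since $0\le F\le T(1+\log m)$, the bound on oracle calls follows.

For committees $C$ of size $m-1$ and $S$ of size $m$, define

$$r_{C,S}(x,w)=\frac{n_S(x,w)}{n_C(x,w)+1}.$$

Let $\hat C$ be the final committee. Averaging the stopping condition over the members of $S$ gives

$$\frac1T\sum_tY_t\big(1-r_{\hat C,S}(X_t,W_t)\big)\ge-\frac Km\qquad\text{for every }S\in\Pi^m. \tag{6}$$

### 5.2 Uniform Concentration

We condition on the logger's seed throughout. Let $O_t=(t,X_t,W_t,Y_t,e_t(X_t;W_t))$, and write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds. The first and last coordinates of $O_t$ are needed only for Proposition 2.

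**Lemma 4.** *Let $\mathcal V$ be a family of bounded functions of a record. Suppose that for any $2T$ contexts, $\mathcal V$ has at most $D$ distinct restrictions to the records whose context is among them. Then*

$$\Xi=\sup_{v\in\mathcal V}\sum_{t=1}^T\Big\{(v-v^2)(O_t)-\mathbb E_{t-1}\big[(v+v^2)(O_t)\big]\Big\}$$

*satisfies $\mathbb E\exp(\Xi)\le D$.*

*Proof.* Generate the log as follows. In round $t$, draw two independent records $O_t^+,O_t^-$ under the rule $e_t$, and then an independent fair sign $\sigma_t$. Set $O_t=O_t^{\sigma_t}$ and $O'_t=O_t^{-\sigma_t}$. The logger sees only $O_t$.

Given $O_1,\dots,O_T$, the record $O_t'$ has the law of a fresh round under $e_t$. By Jensen's inequality,

$$\mathbb E\exp(\Xi)\le\mathbb E\sup_{v\in\mathcal V}\prod_t\exp\big\{(v-v^2)(O_t)-(v+v^2)(O_t')\big\}.$$

The contexts of the $2T$ records $O_t^\pm$ do not depend on the logger, so they can be drawn in advance. Condition on them. The supremum becomes a maximum over at most $D$ fixed functions, and we bound it by their sum.

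Fix one such $v$, and put $a_\pm=v(O_t^\pm)$. Given everything drawn before $\sigma_t$, the $t$-th factor has mean

$$\cosh(a_+-a_-)\exp(-a_+^2-a_-^2)\le\exp\big(\tfrac12(a_+-a_-)^2-a_+^2-a_-^2\big)\le1 .$$

Each product therefore has expectation at most one. $\blacksquare$

The ratio $r_{C,S}$ can be as large as $m$, so we pass to a bounded function of it.

**Lemma 5.** *Let $\varphi(r)=2\exp((1-r)/2)-2$. For $r\ge0$,*

$$1-r\le\varphi(r)-\tfrac16\varphi(r)^2,\qquad \varphi(r)+\tfrac16\varphi(r)^2\le\exp(1-r)-1 .$$

*Proof.* Put $y=\varphi(r)\in(-2,1.3)$. The second inequality follows from $\exp(1-r)-1=y+y^2/4$.

The first says that $y-y^2/6-2\log(1+y/2)\ge0$. This function has derivative $y(1-y)/(3(2+y))$, so its minimum on $(-2,1.3]$ is at $0$ or at $1.3$. It vanishes at $0$ and exceeds $0.01$ at $1.3$. $\blacksquare$

Apply Lemma 4 to the functions $v=\frac16Y\varphi(r_{C,S}(X,W))$, for which $D\le N^{2m}$. Since $Y^2\le Y$, Lemma 5 gives

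$$6(v-v^2)\ge Y(1-r_{C,S}),\qquad 6(v+v^2)\le Y\big(\exp(1-r_{C,S})-1\big).$$

For fixed $(C,S)$, the conditional expectation of the last expression is linear in $e_t$. Its sum over $t$ thus depends on the logger only through $\bar e$. So, simultaneously for all $(C,S)$,

$$\frac1T\sum_tY_t\big(1-r_{C,S}(X_t,W_t)\big)\le\mathbb E_X\sum_w\mu\,\bar e\,\big(\exp(1-r_{C,S})-1\big)+\frac{6\Xi}T .$$

Here and below, functions inside $\mathbb E_X\sum_w$ are evaluated at $(X,w)$ for a fresh context $X$. Combining this with (6),

$$Q(\bar e)\le\mathbb E_X\sum_w\mu\,\bar e\,\exp(1-r_{\hat C,S})+\frac Km+\frac{6\Xi}T\qquad\text{for every }S\in\Pi^m. \tag{7}$$

### 5.3 Expected Regret Upper Bound

Fix the realized log and any $p\in\mathrm{conv}(\Pi)$, which may depend on it. Since (7) holds for every $S$, we may average it over a committee $S$ whose $m$ members are drawn independently from a mixing distribution of $p$.

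At a fixed $(x,w)$, the count $n_S$ is binomial with parameters $m$ and $p$. Put $u=(n_{\hat C}+2)/m$. The inequality $1-\exp(-s)\ge s/(1+s)$ gives

$$\mathbb E_S\exp(-r_{\hat C,S})=\Big(1-p\Big[1-\exp\Big(-\frac1{n_{\hat C}+1}\Big)\Big]\Big)^m\le\exp(-p/u).$$

Since $s\exp(1-s)\le1$ for $s\ge0$, and $u\le\hat q+2/m$,

$$\bar e\,\exp(1-p/u)\le p\exp(1-p/u)+3(\bar e-p)_+\le\hat q+\frac2m+3(\bar e-p)_+ .$$

Insert this into the average of (7), use $0\le\mu\le1$, and take the infimum over $p$. We obtain

$$Q(\bar e)\le Q(\hat q)+\frac{3K}m+3\Delta+\frac{6\Xi}T .$$

By Lemma 4 and Markov's inequality, $\Xi\le2m\log N+\log(1/\delta)$ with probability at least $1-\delta$. By Jensen's inequality, $\mathbb E\,\Xi\le2m\log N$. These give the two bounds of Theorem 2. $\blacksquare$

## 6 Discussion

For a logger that draws its policies from the class being learned, good performance can replace exploration as the basis of an offline guarantee. Discarding the deployed policies costs an additive term of exact order $\psi$. Recording propensities does not reduce this cost in the worst case, while ignoring outcomes can raise it polynomially.

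Several questions remain. The lower bound concerns the hardest class of a given dimension and requires $d\ge4$, so smaller dimensions and particular classes may admit faster rates. The high-probability guarantee applies to the mixture $\hat q$, and for a single member we control only the expectation. It would be useful to know whether one policy can always be selected with high confidence at the same rate. We have not optimized constants or evaluated the algorithm empirically.

## Appendix A: Proofs of the Lower-Bound Lemmas

### A.1 Proof of Lemma 1

Let $A$ be shattered. At each context of $A$, mark one of its two named actions that is not $K$. This action selects a point. For every subset of $A$, some policy takes the marked action on exactly that subset. Applying this to $A$ itself shows that all its contexts belong to the same $n$. It remains to show that each copy contains at most four of them.

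Suppose one side of a copy contains $s$ contexts of $A$. There is a plane $f_0$ through all $s$ marked points, and for each $i$ a plane $f_i$ through all but the $i$-th. The affine function $f_i-f_0$ is nonzero at the first two coordinates of the $i$-th point and vanishes at those of the others. These $s$ functions are linearly independent, so $s\le3$.

Now suppose both sides contain at least two contexts of $A$, and choose two on each side. A policy taking all marked actions is flat on one side, say side 2. The two marked points there thus have equal height. Any policy that takes exactly one of these two marked actions must be tilted on side 2, and hence flat on side 1.

By shattering, one such policy takes both marked actions on side 1, so those two points also have equal height. Another such policy takes exactly one of them, which a flat plane cannot do. This contradiction shows that one side contains at most one context of $A$. The copy therefore contains at most $3+1$. $\blacksquare$

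### A.2 Proof of Lemma 2

Let the configurations differ in $f_1$ and $f_1'$, and use primes for the second configuration. Write $p(v)$ for the probability that $V_t=v$ at a given context. If $v$ selects $z$, then

$$p(v)=p(z):=\frac1{2n}+\frac{M(z)}{2k}.$$

A plane has at most one selectable point at each context, so $p(K)\ge\frac12-\frac b{2n}\ge\frac14$. No other value of $V_t$ occurs.

We have $|p-p'|\le1/(2k)=4/n$ everywhere, and hence $p/p'\le9$. Given $V_t=v$, the action equals $w$ with probability $(1-Kg_t)\mathbf 1\{w=v\}+g_t$ under both configurations. Let $\chi^2_Y(x,w)$ be the divergence between the two outcome laws. Expanding the likelihood ratio gives

$$\chi^2(P_t\|P_t')\le\mathbb E_X\sum_v\frac{(p(v)-p'(v))^2}{p'(v)}+9\,\mathbb E_X\sum_w\big(p(w)+g_t\big)\chi_Y^2(X,w). \tag{8}$$

Only the affected copy contributes. Within it, each triple $(z_1,z_2,B)$ has probability $b/(Jn^3)$, counting both sides together.

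*The first term.* The values $p(z)$ change at no more than $2n^2$ points, and $p(K)$ changes at no more than $2n^2$ triples. Since $n\ge16$, this term is at most

$$\frac b{Jn^3}\cdot2n^2\cdot\frac{16}{n^2}\,(2n+4)\le\frac{72\,b}{Jn^2}.$$

*The second term.* The means lie in $[\frac38,\frac34]$, so $\chi^2_Y\le(\tau(z)-\tau'(z))^2$ for an action that selects $z$. For other actions $\chi^2_Y=0$. Since $|\alpha-\alpha'|\le1/n$,

$$(\tau(z)-\tau'(z))^2\le2\cdot\mathbf 1\{z\in U\triangle U'\}+2/n^2 .$$

The set $U\triangle U'$ has at most $2n^2$ points. They lie on none of $f_2,\dots,f_k$, so $p(z)\le9/(2n)$ there. Also $\sum_zp(z)=n^2$. The second term of (8) is therefore at most

$$\frac{9b}{Jn^3}\Big[4n^2\Big(\frac9{2n}+g_t\Big)+\frac2{n^2}\big(n^2+n^3g_t\big)\Big]\le\frac bJ\Big(\frac{171}{n^2}+\frac{45\,g_t}n\Big).$$

Adding the two terms proves the lemma. $\blacksquare$

### A.3 Proof of Lemma 3

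By Jensen's inequality, revealing $\eta$ can only increase $\mathbb E\|\nu\|_2^2$, so we may fix $\eta$. The laws $P_\theta$ have a common support because the divergences are finite. We have $\mathbb E\|\nu\|_2^2=\mathbb E\,\nu(\theta)$. At the observed data, the inequality between harmonic and arithmetic means gives

$$\nu(\theta)=\Big(\sum_{\theta'}\frac{P_{\theta'}}{P_\theta}\Big)^{-1}\le\frac1{|\Theta|^2}\sum_{\theta'}\frac{P_\theta}{P_{\theta'}} .$$

Under $P_\theta$, each ratio on the right has mean $1+\chi^2(P_\theta\|P_{\theta'})\le\Lambda$. $\blacksquare$

## Appendix B: Additional Proofs

### B.1 Proof of Proposition 1

Call the actions $\pm1$. Let $k$ be the smallest odd integer with $k\ge\sqrt T$, and let $n=128k^2$. A context is a uniform side in $\{1,2\}$ together with a uniform array $\xi\in\{\pm1\}^{k\times n}$. A policy plays a fixed entry $\xi_{a,s}$ on one side and a constant action on the other. Thus $|\Pi|=4kn=O(T^{3/2})$.

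Draw $\theta_1,\dots,\theta_k$ independently and uniformly from $\{1,\dots,n\}$. Put

$$\phi_\theta=\mathrm{sign}\Big(\sum_a\xi_{a,\theta_a}\Big),\qquad Y=\mathbf 1\{W=\phi_\theta\}.$$

Then $Q(\pi)=\frac12+\frac12\langle\pi,\phi_\theta\rangle$, with the inner product of $L_2(P_X)$. Policies with $s\ne\theta_a$ have value $\frac12$. Those with $s=\theta_a$ are optimal, and by Khintchine's inequality their common value is

$$\frac12+\frac1{4k}\,\mathbb E\Big|\sum_a\xi_{a,\theta_a}\Big|\ge\frac12+\frac1{4\sqrt{2k}} .$$

Let the logger deploy independent, uniformly random optimal policies. Then

$$\mathbb P(W_t=1\mid X_t,\theta)=\frac12+\frac1{4k}\sum_a\xi_{a,\theta_a}\in\Big[\frac14,\frac34\Big].$$

Changing one $\theta_a$ moves this probability by at most $1/(2k)$. The $\chi^2$ divergence for one pair $(X_t,W_t)$ is then at most $4/(3k^2)$. So Lemma 3 applies to each $\theta_a$ with $\Lambda=\exp(4/3)<4$.

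Let $\theta'$ be a fresh draw from the posterior. Lemma 3 gives $\mathbb P(\theta_a=\theta_a')\le4/n$ for each $a$. If no coordinates agree, then $\langle\phi_\theta,\phi_{\theta'}\rangle=0$. Consequently

$$\mathbb E\big\|\mathbb E[\phi_\theta\mid\text{data}]\big\|^2=\mathbb E\langle\phi_\theta,\phi_{\theta'}\rangle\le4k/n .$$

By the Cauchy–Schwarz inequality, every learner has expected value at most $\frac12+\sqrt{k/n}=\frac12+1/(8\sqrt{2k})$. Its average regret is at least $1/(8\sqrt{2k})\ge T^{-1/4}/20$, since $k\le3\sqrt T$. $\blacksquare$

### B.2 Proof of Proposition 2

If $\lambda>\frac12$, then $q^\dagger=\hat q$ and the claim is trivial. Otherwise let

$$Z_\pi(O_t)=\frac{g_t\,Y_t\,\mathbf 1\{\pi(X_t)=W_t\}}{e_t(X_t;W_t)}\in[0,1],$$

which has conditional mean $g_tQ(\pi)$. Apply Lemma 4 to the functions $\pm\lambda Z_\pi$, with $D=2N$. With probability at least $1-\delta$ we have $\Xi\le\lambda^2G$. On this event, $Z_\pi^2\le Z_\pi$ gives, for all $\pi\in\Pi$,

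$$(1-\lambda)\widetilde Q(\pi)\le(1+\lambda)Q(\pi)+\lambda,\qquad(1+\lambda)\widetilde Q(\pi)\ge(1-\lambda)Q(\pi)-\lambda .$$

Hence $|\widetilde Q-Q|\le6\lambda$ on $\Pi$, and by linearity on $\mathrm{conv}(\Pi)$.

If the rule returns $\tilde\pi$, then $Q(\tilde\pi)\ge Q(\hat q)$ and $R(\tilde\pi)\le12\lambda$. If it returns $\hat q$, then $\widetilde Q(\hat q)\ge\max_\Pi\widetilde Q-12\lambda$, so $R(\hat q)\le24\lambda$. $\blacksquare$
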